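# Almost Sure Divergence of Constant Learning Rate Backpropagation for Single Hidden Layer Logistic Classifiers with Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling noise of backpropagation is often compared with annealing. We show that its long-run effect can be quite different. Consider a network with one hidden layer of logistic units and one logistic output, trained with squared error on examples drawn independently from a fixed training set with binary targets. Assume that the inputs are in general position and that the classes are not linearly separable. Then for every width, every starting point and every constant learning rate, the weight vector tends to infinity with probability one. The process therefore leaves every finite minimum for good, including the global one, and it has no stationary distribution. We also show that a given bounded set is visited only a vanishing fraction of the time under sufficiently slow cooling, and has exponentially small equilibrium probability under sufficiently weak weight decay. For large samples with labels drawn from a generic network of the same width, the minimizers of the training error are consistent, while the excess risk of constant rate training eventually stays above a positive constant.

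## 1 INTRODUCTION

Finnoff [F,93] studied *simple backpropagation*, in which each update uses one example drawn at random from a fixed training set and the learning rate $\eta$ is constant. On bounded time intervals he approximated it by batch training plus a Gaussian fluctuation. From this he argued that the algorithm has a quasi-annealing character which frees it from shallow local minima. He also pointed out that his error constants may grow exponentially with time unless the weights can be shown to remain bounded. This leaves two related questions. Do the weights remain bounded, or at least keep returning to a bounded region? And does the noise eventually favour the best minima, as it would in annealing?

Much of the long-run theory describes the weights by an equilibrium distribution and by transitions between minima; see [O,L,93], [H,S,K,93] and [M,F,95]. The most complete results are those of Azizian, Iutzeler, Malick and Mertikopoulos [A,I,M,M,24], [A,I,M,M,25]. They assume a coercive objective and nondegenerate noise, and they observe that the preferred minimum need not be the global one. Wojtowytsch [Wo,21] obtains global convergence under assumptions which include that the noise vanishes at the global minimum. In the other direction, sigmoidal networks are known to have local minima at infinity on particular data sets [S,B,99], and divergence of training from certain regions of weight space is proved in [DLD,26]. Growing weights and inactive units are observed in long training runs on changing tasks [Do,24], and saturated units are studied as traps in [J,26]. To our knowledge, no earlier result decides whether simple backpropagation on a fixed training set is recurrent or transient.

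We answer both questions in the negative for the classical algorithm of [R,H,W,86], with logistic units and squared error, in the case of one hidden layer, one output and binary targets. The only assumptions on the training set are that its inputs are in general position and that it is not linearly separable. In Section 3 we show that every such training set creates a trap at infinity, from which the noise fails to release the network with positive probability. In Section 4 we show that a finite sequence of examples leads into this trap from every starting point, whatever the learning rate. Section 5 combines these facts to prove almost sure divergence, together with the statements on slow cooling and weak weight decay. Section 6 shows that the divergence has a statistical cost.

For the cross-entropy error we prove less: a given bounded set is left for good if the learning rate is below a threshold depending on that set. We do not treat deeper networks, or the tanh units and real targets of the experiments in [F,93]. Our bounds on the time spent in bounded sets are exponential in $1/\eta$, so they do not conflict with the usefulness of the noise in short runs.

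## 2 NOTATION

Let $\phi(z)=1/(1+e^{-z})$. A network with $h\ge1$ inputs and $q\ge1$ hidden units has weights $\theta=(c,a,W)\in\mathbf R^d$, where $c\in\mathbf R$, $a\in\mathbf R^q$ and $W=(w_1,\dots,w_q)$ with $w_j\in\mathbf R^{h+1}$. With $\bar x=(x,1)$, its output is

$$f(\theta,x)=\phi(F(\theta,x)),\qquad F(\theta,x)=c+\sum_{j=1}^q a_j\phi(w_j\cdot\bar x).$$

The training set is $(Y_k,X_k)_{k=1,\dots,T}$ with $Y_k\in\{0,1\}$. We write

$$s_k=2Y_k-1,\quad \xi_k=\bar X_k,\quad z_{jk}=w_j\cdot\xi_k,\quad F_k=F(\theta,X_k),\quad R=\max_k\|\xi_k\|,$$

and call example $k$ positive or negative according to $s_k$. In Sections 3 to 5 we assume:

**(H)** Any $h+1$ or fewer of the vectors $\xi_k$ are linearly independent, and no $w$ satisfies $s_k\,w\cdot\xi_k>0$ for all $k$.

The error function $U(y,x,\theta)$ is the squared error $(y-f)^2$ or the cross-entropy $-y\log f-(1-y)\log(1-f)$. Let $k_1,k_2,\dots$ be independent and uniform on $\{1,\dots,T\}$. The training process is

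$$\theta_n=(1-\lambda\eta_n)\theta_{n-1}-\eta_n\frac{\partial U}{\partial\theta}(Y_{k_n},X_{k_n},\theta_{n-1}).$$

Here $\lambda\ge0$ is a weight decay parameter. The rates are deterministic, with $0<\eta_n\le\bar\eta$ and $\sum\eta_n=\infty$. Simple backpropagation is the case $\lambda=0$, $\eta_n=\eta$.

Put $\kappa(t)=2\phi(-t)^2\phi(t)$ and $\beta=2$ for squared error, and $\kappa(t)=\phi(-t)$ and $\beta=1$ for cross-entropy. We call $m=\eta_n\kappa(s_kF_k)$ the *mass* of a step on example $k$. Apart from the decay, the step is

$$\Delta c=ms_k,\qquad \Delta a_j=ms_k\phi(z_{jk}),\qquad \Delta w_j=ms_ka_j\phi'(z_{jk})\xi_k. \tag{1}$$

In both cases $0<\kappa\le1$, the function $\log\kappa$ is $2$-Lipschitz, and

$$\kappa(-t)=e^t\kappa(t),\qquad \kappa(t)\asymp e^{-\beta t}\quad(t\ge0). \tag{2}$$

The symbol $\asymp$ means equality up to bounded positive factors. We also use that $\phi'(z)=\phi(z)\phi(-z)$ lies between $e^{-|z|}/4$ and $e^{-|z|}$, and that $\log\phi$ and $\log\phi'$ are $1$-Lipschitz.

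## 3 A TRAP AT INFINITY

Exchanging the two classes and changing the signs of $c$ and $a$ preserves the process. We may therefore assume that example $1$ is positive and that $\|\xi_1\|=R$. Since $X_1\cdot X_k<\|X_1\|^2$ for $k\ne1$, a hyperplane strictly separates $X_1$ from the other inputs.

Let $N$ be the set of negative examples. Among the sets of positive examples which contain $1$ and can be strictly separated from $N$ by a hyperplane, choose a set $S$ that is maximal under inclusion. Let $B$ be the set of the remaining positive examples. By (H), $N$ and $B$ are nonempty. Units that cut off examples of a single class are familiar from constructive learning algorithms [M,G,R,90]. We need the following consequence of maximality.

**Lemma(3.1)** Let $\mathcal P=\{w:\ w\cdot\xi_k\ge0\text{ on }S,\ w\cdot\xi_k\le-1\text{ on }N\}$.

i) There is a vector $u$ with $s_k\,u\cdot\xi_k\ge1$ on $S\cup N$.

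ii) The point $v\neq0$ of least norm in $\mathcal P$ has the form $v=\sum_{k\in S\cup N}\alpha_ks_k\xi_k$. Here $\alpha_k\ge0$, and $\alpha_k>0$ only if the $k$-th constraint is an equality at $v$.

iii) There is $\gamma>0$ such that $w\cdot\xi_k\le-1-\gamma$ for all $w\in\mathcal P$ and $k\in B$.

Proof: Part i) follows from the definition of $S$, and ii) is the Kuhn–Tucker condition.

For iii), suppose that $w\in\mathcal P$, $k\in B$ and $w\cdot\xi_k\ge-1$. Adding $1$ to the last coordinate of $w$ gives a vector $w'\ne0$ with $s_l\,w'\cdot\xi_l\ge0$ for $l\in S\cup N\cup\{k\}$. By (H), the vectors $\xi_l$ orthogonal to $w'$ are linearly independent, so some $w''$ satisfies $w''\cdot\xi_l=s_l$ on them. For small $t>0$ the vector $w'+tw''$ strictly separates $S\cup\{k\}$ from $N$, contrary to maximality. Thus $w\cdot\xi_k<-1$ on $\mathcal P$. A linear function bounded above on a polyhedron attains its supremum, which gives iii). ●

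In the trap, all hidden units are on for $S$ and off for the other examples, and all $a_j$ are positive. The examples in $S\cup N$ reinforce this state. Those in $B$ oppose it, but by iii) their gradients with respect to $a$ and $W$ are exponentially smaller.

To make this precise, set

$$b=\log(8q),\quad D_1=b\sqrt q\,\|u\|,\quad Z=3+R(D_1+1),\quad \nu=e^{-Z}.$$

Since $R\|u\|\ge1$, we have $Z>b$. We choose $\zeta>0$ sufficiently small, depending only on the training set, $q$ and the error function, and put $\varepsilon=\zeta^3$ and $\delta=\varepsilon/100$. The entrance to the trap at level $L$ is the set $\mathcal O(L)$ of weights with

$$\|w_j-Lv\|<\delta L,\qquad |\beta qa_j-L|<\delta L,\qquad z_{jk}>Z\ \ (k\in S),\qquad |c|<\delta L$$

for all $j$.

For the rest of this section, $L_0$ is sufficiently large, depending also on $\zeta$ and $\bar\eta$, and $0\le\lambda\le e^{-2L_0-2}$. Constants $C$ depend only on the training set, $q$ and the error function. The symbol $o$ refers to large $L_0$, uniformly over levels $L\ge L_0$.

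Divide the steps into consecutive blocks $i=0,1,\dots$ with levels $L_i$, as follows. Block $i$ ends as soon as the sum of its rates reaches $e^{\delta L_i}$. This sum is then at most $2e^{\delta L_i}$. Let $\mu_i$ be the product of $1-\lambda\eta_n$ over the block, and set

$$L_{i+1}=\mu_iL_i+e^{-L_i}.$$

Blocks and levels are deterministic. A block is *fair* if, for each example, the rates of the steps in the block that use it sum to at least $1$. Put $L^*=\frac12\log(1/\lambda)\in[L_0+1,\infty]$.

**Lemma(3.2)** For all $i$ we have $L_i\ge L_0$, $\lambda\le e^{-L_i}$ and $|L_{i+1}-L_i|\le e^{-L_i/2}$. If $L_i\le L^*$, then $L_{i+1}\ge L_i+e^{-L_i}/2$. In particular, once a level exceeds $L^*$, all later levels are at least $L^*-1$.

Proof: Assume the first two inequalities for $i$. Then

$$\tfrac12\lambda e^{\delta L_i}\le1-\mu_i\le2\lambda e^{\delta L_i}.$$

The upper bound gives both statements about $L_{i+1}-L_i$, and these imply $L_{i+1}\ge L_0$. If $\lambda\le e^{-L_i-1}$, then $\lambda\le e^{-L_{i+1}}$. Otherwise the lower bound gives $(1-\mu_i)L_i\ge e^{-L_i}$, so $L_{i+1}\le L_i$ and again $\lambda\le e^{-L_{i+1}}$. ●

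The next result is deterministic and holds for both error functions.

**Theorem(3.3)** Let $\theta_0\in\mathcal O(L_0)$, and suppose that blocks $0,\dots,i$ are fair. Then throughout block $i$, for all $j$,

$$\|w_j\|\ge\tfrac12L_0\|v\|,\qquad F_k\ge L_i/3\ \ (k\in S),\qquad |F_k-c|\le e^{-L_i/2}\ \ (k\notin S).$$

Proof: Quantities without a superscript refer to the start of a block of level $L$, and a superscript $+$ refers to the start of the next block. Put $v'=v+3\varepsilon u$ and $r_j=w_j-Lv'$. Comparing the weights with a growing multiple of a maximum margin vector is an idea from [So,18]. Let $D$ be the distance from $W$ to the set

$$\mathcal C=\{W:\ z_{jk}\ge Z\text{ for all }j\text{ and all }k\in S\}.$$

We prove by induction that the following hold at the start of each block, with a constant $C_1\ge1$ independent of $\zeta$:

- (I1) $\sum_j\|r_j\|^2\le C_1\varepsilon L^2$;
- (I2) $|\beta qa_j-L|\le\varepsilon L$ for all $j$;
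- (I3) $D\le D_1+1$;
- (I4) $|c|\le2\delta L+\bar\eta+2$.

They hold on $\mathcal O(L_0)$. For small $\zeta$ they imply $\|r_j\|\le L$, $\|w_j-Lv\|\le\zeta L/R$ and

$$z_{jk}\ge3\ \text{ on }S,\qquad z_{jk}\le-(1-\zeta)L\ \text{ on }N,\qquad z_{jk}\le-(1+\gamma-\zeta)L\ \text{ on }B. \tag{3}$$

Write $A=\sum_ja_j$, so that $|\beta A-L|\le\varepsilon L$. For $k\in S$ define the deficit $G_k=\sum_ja_j\phi(-z_{jk})$, so that $F_k=c+A-G_k$.

*Step 1: motion within a block, and (I4).* Follow the block until $|c|$ exceeds $3\delta L$ or $(a,W)$ has moved by more than $e^{-0.8L}$. Since $\phi(3)>0.95$, until then we have $\beta F_k\ge0.91L$ and $\kappa(F_k)\le e^{-0.9L}$ on $S$. Off $S$ we have $\phi(z_{jk})\le2e^{-(1-\zeta)L}$, and hence $|F_k-c|\le e^{-L/2}$. By (1) and Lemma(3.2), each step changes $(a,W)$ by at most $C\eta_nLe^{-0.9L}$. The total is less than $e^{-0.8L}$, so the second stopping condition is never met.

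No step increases $|c|$ by more than $\bar\eta$. When $2\delta L\le|c|\le3\delta L$, a step preserves the sign of $c$, and a step that increases $|c|$ has mass at most $C\eta_n\kappa(2\delta L)$. These increases add up to at most

$$Ce^{\delta L}\kappa(2\delta L)=o(1). \tag{4}$$

Hence $|c|\le2\delta L+\bar\eta+3$ throughout, and the first stopping condition is not met either. The assertions of the theorem therefore hold in this block.

If $|c|<2\delta L$ at some time in the block, then $|c^+|\le2\delta L+\bar\eta+1$. Otherwise $c$ keeps its sign, and $|c|$ stays within $\bar\eta+3$ of $2\delta L$. The examples of $N$, if $c>0$, or of $B$, if $c<0$, then decrease $|c|$. By fairness and (2), their total mass is at least

$$e^{-2(\bar\eta+4)}\kappa(-2\delta L)=e^{-2(\bar\eta+4)}e^{2\delta L}\kappa(2\delta L).$$

This exceeds (4) by more than $e^{-L/2}$, so $|c^+|\le|c|-e^{-L/2}$. In both cases (I4) persists, by Lemma(3.2).

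*Step 2: the effect of a block.* Let $E_k$ be the total mass of the steps on example $k$. Step 1, fairness and (2) give

$$e^{-8\delta L}\le E_k\le e^{8\delta L}\ \ (k\notin S),\qquad e^{-8\delta L}\le E_k\,e^{\beta(A-G_k)}\le e^{8\delta L}\ \ (k\in S). \tag{5}$$

Put $\rho_{jk}=E_ka_j\phi'(z_{jk})$. During the block, $a_j$, $\phi(z_{jk})$ and $\phi'(z_{jk})$ vary by factors $1+O(e^{-0.8L})$. The partial products of the decay factors have the same form. By (3) and (5), the steps on $B$ contribute $o(e^{-L})$ to $(a,W)$. Therefore

$$w_j^+=\mu w_j+\sum_{k\in S\cup N}\rho_{jk}s_k\xi_k+o(e^{-L}),\qquad a_j^+=\mu a_j+\sum_{k\in S\cup N}s_kE_k\phi(z_{jk})+o(e^{-L}). \tag{6}$$

Concavity gives $\phi'(z)(z-z')\le\phi(-z')-\phi(-z)$ for $z,z'\ge0$. Thus for $k\in S$ and any numbers $z'_j\ge t\ge0$,

$$\sum_j\rho_{jk}(z_{jk}-z'_j)\le E_k(Ae^{-t}-G_k). \tag{7}$$

*Step 3: (I1).* Put $t_{jk}=s_k\,\xi_k\cdot r_j$. Using (6), $L^+=\mu L+e^{-L}$ and Lemma(3.1)ii), we obtain

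$$\sum_j\|r_j^+\|^2\le\mu^2\sum_j\|r_j\|^2+2\mu\sum_j\sum_{k\in S\cup N}(\rho_{jk}-\alpha_ke^{-L})t_{jk}+C\varepsilon Le^{-L}.$$

We claim that the double sum is at most $C\varepsilon Le^{-L}$.

Let $k\in N$. If $t_{jk}\ge0$, then $z_{jk}\le Lv'\cdot\xi_k\le-(1+3\varepsilon)L$, so $\rho_{jk}t_{jk}=o(e^{-L})$ by (5). If $t_{jk}<0$, the term is positive only when $\rho_{jk}<\alpha_ke^{-L}$. In that case $v\cdot\xi_k=-1$, and (5) forces $z_{jk}\le-(1-\varepsilon)L$. Hence $|t_{jk}|\le C\varepsilon L$, and the term is at most $C\varepsilon Le^{-L}$.

Let $k\in S$. If $\alpha_k>0$, then $v\cdot\xi_k=0$ and $t_{jk}\ge-C\varepsilon L$. This bounds $-\alpha_ke^{-L}t_{jk}$ as required. Since $Lv'\cdot\xi_k\ge3\varepsilon L$, (7) gives

$$\sum_j\rho_{jk}t_{jk}\le E_k(Ae^{-3\varepsilon L}-G_k).$$

The right side is positive only if $G_k\le1$. By (5) it is then at most $CLe^{-(1+2\varepsilon-8\delta)L}=o(e^{-L})$.

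This proves the claim. The constants obtained do not involve $C_1$. Since $\mu\ge\frac12$ and $(L^+)^2\ge\mu^2L^2+2\mu Le^{-L}$, (I1) persists if $C_1$ is large enough.

*Step 4: (I2).* Put $\rho=\sum_j\sum_{k\in S\cup N}\rho_{jk}$ and $E=\sum_{k\in S}E_k$. Let $E'$ be the part of the last sum with $G_k\le\delta L$. From $\phi(-|z|)\le2\phi'(z)$ and (6) we get

$$a_j^+=\mu a_j+E+O(\rho/L)+o(e^{-L}),\qquad 0\le E-E'\le\frac{2\rho}{\delta L}. \tag{8}$$

For a quantity $x$ attached to each block, let $\langle x\rangle$ be its discounted sum, which starts at $0$ and obeys $\langle x\rangle^+=\mu\langle x\rangle+x$. If $\Pi$ is the product of all previous factors $\mu$, then $L=\Pi L_0+\langle e^{-L}\rangle$. By (6) and Lemma(3.1)i),

$$\sum_ju\cdot w_j^+\ge\mu\sum_ju\cdot w_j+\rho-e^{-L}.$$

Together with (I1) this gives $\langle\rho\rangle\le CL$, and so $\langle\rho/L\rangle\le CL/L_0$.

Define $V$ and $V'$, both starting at $L_0$, by $V^+=\mu V+\beta qE$ and $V'^+=\mu V'+\beta qE'$. Summing (8) shows that

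$$|\beta qa_j-V|\le2\delta L,\qquad |\beta qa_j-V'|\le2\delta L \tag{9}$$

at the start of every block up to and including the next one.

Whenever $V\le(1-\varepsilon/2)L$, (5) and (9) give $E\ge e^{-(1-\varepsilon/2+10\delta)L}\ge e^{-L}$. So $V-(1-\varepsilon/2)L$ does not decrease when it is nonpositive. When it is positive, its next value is at least $-e^{-L}$. It is therefore always at least $-1$.

Whenever $V'\ge(1+\varepsilon/2)L$, (5) and (9) give $\beta qE'\le Ce^{-(1+\varepsilon/2-12\delta)L}\le e^{-L}$. In all cases $\beta qE'\le1$. In the same way, $V'-(1+\varepsilon/2)L$ is always at most $1$.

By (9), $|\beta qa_j^+-L^+|\le(\varepsilon/2+2\delta)L^++1\le\varepsilon L^+$.

*Step 5: (I3).* If $D\le D_1$, then $D^+\le D_1+1$ by Step 1. Suppose that $D>D_1$. Compare $W^+$ with the point of $\mathcal C$ nearest to $W$. We apply (7) with $t=Z$ to the contribution of $S$ in (6). The other contributions to $W^+-W$, including the decay, have norm at most $CLe^{-(1-\zeta-8\delta)L}$. For $\zeta$ small compared with $\nu$, this gives

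$$(D^+)^2\le D^2+2\sum_{k\in S}E_k(\nu A-G_k)+e^{-(1-\nu)L}.$$

A positive term of the sum has $G_k<\nu A$. By (5) it is at most $e^{-(1-1.1\nu)L}$.

Some $z_{jk}$ with $k\in S$ is less than $Z-b$, since otherwise $W+b(u,\dots,u)\in\mathcal C$ and $D\le D_1$. For this $k$,

$$G_k\ge\frac{A}{2q}\cdot\frac{e^{b-Z}}2=2\nu A.$$

By (5) its term is at most $-e^{-(1-1.9\nu)L}$. Hence $D^+\le D$, and the induction is complete. ●

**Lemma(3.4)** Suppose that $\eta_n\le\eta_+\le\bar\eta$ for all $n$. Put $p=\delta/3$ and $n_\lambda=\exp(\lambda^{-p}/\eta_+)$, interpreted as $\infty$ if $\lambda=0$. With probability at least $\frac12$, all blocks that meet the first $n_\lambda$ steps are fair.

Proof: Let $I$ be the sum of the rates given to a fixed example in a block of level $L$. Since $1-e^{-t}\ge t/2$ on $[0,1]$,

$$\mathbf P(I<1)\le e^{1/\eta_+}\,\mathbf Ee^{-I/\eta_+}\le\exp\Big(\frac1{\eta_+}-\frac{e^{\delta L}}{2T\eta_+}\Big)\le\exp\Big(-\frac{e^{\delta L}}{4T\eta_+}\Big).$$

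Before the level first exceeds $L^*$, at most $2e^{l+1}+1$ blocks have their level in $[l,l+1)$, by Lemma(3.2). For large $L_0$, the probability that one of these early blocks is unfair is thus at most $\frac14$. If $\lambda=0$, there are no other blocks. If $\lambda>0$, at most $n_\lambda$ others matter, and each has $e^{\delta L}\ge\lambda^{-\delta/2}/2$. Together they contribute at most

$$T\exp\Big(\frac{\lambda^{-\delta/3}-\lambda^{-\delta/2}/(8T)}{\eta_+}\Big)\le\frac14.$$

●

## 4 STEERING INTO THE TRAP

We now construct a sequence of examples that leads into the trap. One sequence has to steer all hidden units at once, and the learning rate may be large. We deal with both difficulties by first repeating example $1$ many times. This makes the hidden units nearly equal. It also saturates the output, after which the steps of the squared error algorithm are very small.

**Theorem(4.1)** Let $K\subset\mathbf R^d$ be compact and $\bar\eta>0$. For every sufficiently large $H$ there are $\tau<\infty$ and $\lambda_0>0$ with the following property. Let $\theta_0\in K$ and $0\le\lambda\le\lambda_0$, and let the rates be as in Section 2. For cross-entropy, assume also that $\eta_n\le e^{-H/2}$. Then some finite sequence of examples, whose rates sum to at most $\tau$, takes $\theta_0$ into $\mathcal O(\beta qH)$.

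Proof: Put $L=\beta qH$ and $\Lambda=\log H$, and first let $\lambda=0$. In this proof constants may also depend on $K$ and $\bar\eta$, and $O$ and $o$ refer to $H\to\infty$. All estimates are uniform in $\theta_0$ and in the rates.

To *push $k$ with mass $m$* means to present example $k$ until the masses of these steps sum to at least $m$. By (1), a bound on the total mass keeps the weights in a bounded set, on which $\kappa(s_kF_k)$ is bounded below. It therefore bounds the sum of the rates used. In particular, every push ends.

Whenever $c\ge H/2$ and all $a_j\ge0$, we have $F_k\ge H/2$ for all $k$. In that case

$$\text{every step has mass }O(e^{-H/2}). \tag{10}$$

For squared error this follows from $\kappa(t)\le2e^{-|t|}$. For cross-entropy it follows from the assumption on the rates.

*Phase 1: making the units nearly equal.* Push example $1$ with mass $H$. Fix a unit, write $a=a_j$ and $z=z_{j1}$, and let $t$ be the mass used so far. A step of mass $m\le\bar\eta$ gives

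$$\Delta a=m\phi(z),\qquad \Delta z=mR^2a\phi'(z).$$

Thus $a$ increases. While $a<0$ we have $\Delta z\ge-C\Delta a$, and afterwards $z$ increases. So $z\ge-C$ throughout, and $a\asymp t$ once $t$ exceeds a constant.

From then on $\Delta e^z\ge e^z\Delta z=mR^2a\phi(z)^2$, so $e^z\ge t^2/C$ for large $t$. It follows that $\Delta z\le C$ and $\Delta e^z\le Cmt$. Hence $e^z\asymp t^2$, and $\Delta a=m-O(m/t^2)$. At the end of the push, for all $j$,

$$c=H+O(1),\qquad a_j=H+O(1),\qquad w_j=\Lambda\omega_0+O(1),\qquad\text{where }\omega_0=2\xi_1/R^2.$$

*Phase 2: separating $S$ from $N$.* Suppose that $c$ and all $a_j$ equal $H+o(H)$, and that $w_j=\Lambda\omega+O(1)$ for a fixed vector $\omega$. Let $k\in S\cup N$ have $\ell=s_k\,\omega\cdot\xi_k\le0$, and let $|\ell|<\ell'<2$. Push $k$ with mass $H^{\ell'-1}$. This changes $c$ and the $a_j$ by $o(H)$, so (10) applies.

The function $\psi(z)=2z+2\sinh z$ has derivative $1/\phi'$. By (1) and (10), a step of mass $m$ increases $\psi(s_kz_{jk})$ by $(1+o(1))mH\|\xi_k\|^2$. This quantity starts at $O(H^{|\ell|})$, so it ends at order $H^{\ell'}$. Thus $s_kz_{jk}=\ell'\Lambda+O(1)$ for every $j$, and the push replaces $\omega$ by

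$$\omega+\sigma s_k\xi_k,\qquad \sigma=(\ell'-\ell)/\|\xi_k\|^2.$$

Starting from $\omega_0$, repeat this operation with $\ell'=|\ell|+\vartheta$ as long as some $k\in S\cup N$ has $\ell\le0$. Here $\vartheta\in(0,1]$ is fixed below. This is the reflection method of [M,S,54] with a small overshoot, and we bound it by the perceptron argument of [N,62].

Each operation has $\sigma\ge\vartheta/R^2$. It increases $u\cdot\omega$ by at least $\sigma$, and $\|\omega\|^2$ by exactly $\vartheta\sigma$. The sum $\Sigma$ of the coefficients $\sigma$ therefore satisfies

$$\Sigma\le u\cdot\omega\le\|u\|\,(4/R^2+\vartheta\Sigma)^{1/2}.$$

So $\Sigma$ is bounded independently of $\vartheta$, and the procedure stops.

We must check that $\ell'<2$ in each operation. The projection of $\omega$ onto the hyperplane orthogonal to $\xi_k$ is $\omega^\perp=\omega+|\ell|s_k\xi_k/\|\xi_k\|^2$. It satisfies $u\cdot\omega^\perp\ge u\cdot\omega_0\ge2/R^2$. Hence

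$$\ell^2\le R^2\big(\|\omega\|^2-\|\omega^\perp\|^2\big)\le4-\frac4{R^2\|u\|^2}+C\vartheta.$$

A sufficiently small $\vartheta$ therefore gives $\ell'<2$. The sequence of operations does not depend on $H$. At its end, $c$ and the $a_j$ equal $H+o(H)$, $\|w_j\|=O(\Lambda)$, and $s_kz_{jk}\ge\Lambda/C$ on $S\cup N$.

*Phase 3: enlarging the margin.* Put $M_0=\lceil\sqrt\Lambda\,\rceil$. Say that $W$ is at *stage* $M$ if, for all $j$, $z_{jk}\ge M_0$ on $S$ and $z_{jk}\le-M$ on $N$. We are now at stage $M_0$. We pass from stage $M$ to stage $M+1$ by the following two operations, until stage $\lfloor L\rfloor$ is reached.

(a) Push an example of $B$ with mass $C_2e^M/H$. The constant $C_2$ is chosen below.

(b) As long as some $k\in S\cup N$ violates a condition of stage $M+1$, present such an example.

We assume for the moment that $H/2\le a_j\le2H$ and $c\ge H/2$, so that (10) holds. The estimates will show that these bounds are never violated.

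At stage $M$ we have $w_j/M\in\mathcal P$, so $z_{jk}\le-(1+\gamma)M$ on $B$. Operation (a) thus moves $W$ by $O(e^{-\gamma M})=o(1)$ and each $a_j$ by $O(1/H)$.

For (b), let $t_k$ be the required margin, which is $M_0$ on $S$ and $M+1$ on $N$. Put $b'=8(q+1)$. Let $W^*$ be any point with $s_k\,w_j^*\cdot\xi_k\ge t_k+b'$ for all $j$ and all $k\in S\cup N$.

Consider a step of mass $m$ on example $k$, and suppose that the margins $\ell_j=s_kz_{jk}$ are nonnegative. Their minimum $\ell$ is less than $t_k$. Put $g=mHe^{-\ell}$, which is $o(1)$ by (10). Then $\|\Delta W\|\le Cg$ and

$$\Delta W\cdot(W-W^*)\le m\sum_ja_j\phi'(\ell_j)(\ell_j-t_k-b')\le-\frac{b'}8g+qg=-g.$$

Indeed, a unit attaining the minimum contributes at most $-b'g/8$. Each other unit contributes at most $2g(\ell_j-\ell)e^{-(\ell_j-\ell)}\le g$. Consequently

$$\|W-W^*\|^2\ \text{ decreases by at least }g. \tag{11}$$

Apply this first with $W^*$ equal to the value of $W$ at the start of (b) plus $(b'+2)(u,\dots,u)$. We find that $W$ stays within a bounded distance of its starting value, so the margins do remain nonnegative. We also find that $\sum g\le C$, with $C$ independent of $C_2$.

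Since $g\ge mHe^{-t_k}$, operation (b) uses mass at most $Ce^{M_0}/H$ on $S$ and at most $Ce^M/H$ on $N$. In particular it ends. Take $C_2$ to be the constant in the bound for $N$. Then $c$ never falls below its value at the start of the stage.

A step on $N$ changes $a_j$ by at most $g/H$. So one stage changes $a_j$ by $O(e^{M_0}/H)$, and all $O(H)$ stages change it by $o(H)$. This confirms the assumed bounds. Summing the masses also shows that $c\le Ce^L/H$ at the end.

It remains to locate $W$. Let $W_M$ have all its components equal to $Mv+(M_0+b')u$, and let $d_M=\|W-W_M\|$ on arrival at stage $M$. At that time Lemma(3.1)ii) gives

$$v\cdot\big(w_j-Mv-(M_0+b')u\big)\ge-CM_0,$$

so $\|W-W_{M+1}\|^2\le d_M^2+CM_0$. Applying (11) with $W^*=W_{M+1}$, we get

$$d_{M+1}\le(d_M^2+CM_0)^{1/2}+O(e^{-\gamma M}).$$

Since $d_{M_0}=O(\Lambda)$, it follows that $d_{\lfloor L\rfloor}=O(\Lambda+\sqrt{M_0L})=o(L)$. Hence $w_j=Lv+o(L)$.

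*Phase 4: resetting the output bias.* Present one example $k\in N$ until $c\le0$. This takes mass $O(e^L/H)$. The numbers $z_{jk}$ start below $1-L$ and decrease. So $W$ moves by $O(1)$ and $a$ by $O(1/H)$. At the end,

$$|c|\le\bar\eta,\qquad \beta qa_j=L+o(L),\qquad w_j=Lv+o(L),\qquad z_{jk}\ge M_0-O(1)\ \ (k\in S).$$

For large $H$, the closed unit ball around this point lies in $\mathcal O(L)$.

For fixed $H$ the total mass of the four phases is uniformly bounded. So the path lies in a fixed compact set, and its rates sum to at most a constant $\tau$. For $\lambda>0$ use the same sequence of examples. The gradients are locally Lipschitz, so the discrete Gronwall inequality shows that the two paths stay within distance $1$ of each other if $\lambda\le\lambda_0$, for a suitable $\lambda_0>0$. ●

## 5 RESISTANCE TO ALL MINIMA

The trap and the steering sequence together bound the time that training spends in any bounded set.

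**Theorem(5.1)** Assume (H) and squared error. There is $p>0$, depending only on the training set and $q$, with the following property. For every compact $K\subset\mathbf R^d$ and every $\bar\eta>0$ there are $C_K<\infty$ and $\lambda_K>0$ such that

$$\mathbf E\,\#\big\{0\le n<\exp(\lambda^{-p}/\eta_+):\ \theta_n\in K\big\}\le\exp(C_K/\eta_-)$$

for every starting point, every $\lambda\in[0,\lambda_K]$, and all rates with $0<\eta_-\le\eta_n\le\eta_+\le\bar\eta$. For $\lambda=0$ the count extends over all $n\ge0$.

For cross-entropy the same holds if $\bar\eta$ is sufficiently small, depending on $K$.

Proof: Choose $H$ so large that Theorem(4.1) applies, that $L_0=\beta qH$ is large enough for Section 3, and that $\|\theta\|<L_0\|v\|/2$ on $K$. Put $\lambda_K=\min(\lambda_0,e^{-2L_0-2})$. For cross-entropy, make these choices with $\bar\eta=1$ and then reduce $\bar\eta$ to $e^{-H/2}$.

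The sequence in Theorem(4.1) has length at most $n_1=\lfloor\tau/\eta_-\rfloor$. Suppose that $\theta_n\in K$. Given the past, the next examples form this sequence with probability at least $T^{-n_1}$. If they do, we apply Theorem(3.3) and Lemma(3.4) from the time of entry into $\mathcal O(L_0)$. Thus, with conditional probability at least $\frac12T^{-n_1}$, there is no visit to $K$ after time $n+n_1$ and before time $n_\lambda$.

Let $\sigma_1$ be the time of the first visit to $K$, and $\sigma_{i+1}$ that of the first visit after $\sigma_i+n_1$. Then

$$\mathbf P(\sigma_{i+1}<n_\lambda)\le\big(1-\tfrac12T^{-n_1}\big)\,\mathbf P(\sigma_i<n_\lambda).$$

Every visit lies in one of the intervals $[\sigma_i,\sigma_i+n_1]$. The expected number of visits before $n_\lambda$ is therefore at most $2(n_1+1)T^{n_1}\le\exp(C_K/\eta_-)$. ●

Our main conclusions follow.

**Theorem(5.2)** Assume (H) and squared error. Let the width $q$ and the starting point be arbitrary.

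i) *Constant rate.* For simple backpropagation with any $\eta>0$, we have $\|\theta_n\|\to\infty$ with probability one. The process has no stationary probability distribution.

ii) *Slow cooling.* Let $\lambda=0$, and let $\eta_n$ be nonincreasing with $\eta_n\log n\to\infty$. Then for every compact $K$, the expected number of visits to $K$ in the first $n$ steps is at most $n^{o(1)}$.

iii) *Weak weight decay.* Let $K$ be compact, $0<\lambda\le\lambda_K$ and $\eta_n=\eta\le\bar\eta$. Then every stationary probability distribution $\pi$ satisfies

$$\pi(K)\le\exp\Big(-\frac{\lambda^{-p}-C_K}{\eta}\Big).$$

iv) *Loss of what was learned.* For simple backpropagation with any $\eta>0$, there is positive probability that $f(\theta_n,X_k)\to1$ for all $k\in S$ and that $f(\theta_n,X_k)-f(\theta_n,X_l)\to0$ for all $k,l\notin S$.

Proof: For i), Theorem(5.1) shows that each ball is almost surely visited only finitely often. A stationary distribution would give positive mass to some ball, and hence an infinite expected number of visits to it.

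For ii), hold the rate constant after step $n$. Theorem(5.1) gives the bound $\exp(C_K/\eta_n)=n^{o(1)}$.

For iii), start the process in $\pi$. Then $n_\lambda\,\pi(K)\le\exp(C_K/\eta)$.

For iv), with positive probability the process enters $\mathcal O(L_0)$ and all subsequent blocks are fair. The levels tend to infinity by Lemma(3.2), and Theorem(3.3) gives the limits. ●

For cross-entropy, the same proofs give iii) for sufficiently small $\bar\eta$, and ii) under the additional assumption $\eta_n\to0$. In the latter case one starts counting when the rates have become small enough for $K$.

Parts ii) and iii) concern the two natural ways of turning quasi-annealing into annealing. In simulated annealing, sufficiently slow cooling concentrates the process at the global minima. Here it makes the process spend almost all of its time outside every bounded set. Weight decay does confine the process, since by (1) it bounds first $c$ and $a$ and then $W$. But for a fixed, sufficiently small $\lambda>0$, the equilibrium mass of $K$ tends to zero as $\eta\to0$, however deep the minima in $K$ may be.

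## 6 DATA GENERATED BY A NETWORK

Divergent weights need not be harmful, for instance when the network can fit the training set exactly in the limit. We now show that they are harmful in the standard well-specified model. Let the examples be independent copies of $(Y,X)$, where $X$ has a density on $\mathbf R^h$ and

$$\mathbf P(Y=1\mid X)=f(\theta^*,X)$$

for a network $\theta^*$ of the same width as the one being trained. We use squared error. Write $\hat U_T(\theta)$ for the mean training error and

$$Q(\theta)=\mathbf E\big(f(\theta,X)-f(\theta^*,X)\big)^2$$

for the excess risk. We need three published facts.

- The partial derivatives $\partial F/\partial\theta_i(\theta,\cdot)$ are linearly independent functions if all $a_j\ne0$, no hidden unit is constant, and $w_i\ne\pm w_j$ for $i\ne j$ [Fu,96].
- The real field with exponentiation is o-minimal [Wi,96]. In an o-minimal structure, a nonempty definable set $\Gamma$ satisfies $\dim(\bar\Gamma\setminus\Gamma)<\dim\Gamma$, and projections do not increase dimension [vdD,98, Chapter 4].
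- Families of sets definable in that structure have finite Vapnik–Chervonenkis dimension [Ma,So,93]. The bounded functions $U(\cdot,\cdot,\theta)$ therefore obey the uniform strong law of large numbers.

**Lemma(6.1)** For Lebesgue almost every $\theta^*$ and every input density, there is $r>0$ such that $\{\theta:Q(\theta)\le r\}$ is compact.

Proof: For $\mathbf x=(x_1,\dots,x_d)\in(\mathbf R^h)^d$, put $\Psi_{\mathbf x}(\theta)=(f(\theta,x_i))_{i\le d}$. By the first fact, $\det D\Psi_{\mathbf x}(\theta)$ is a nonzero analytic function of $(\theta,\mathbf x)$. Hence for almost every $\mathbf x$, preimages of null sets under $\Psi_{\mathbf x}$ are null.

Let $J_{\mathbf x}$ be the set of limits of $\Psi_{\mathbf x}(\theta)$ along sequences with $\|\theta\|\to\infty$. It is a projection of $\bar\Gamma\setminus\Gamma$, where

$$\Gamma=\big\{\big(\theta/(1+\|\theta\|),\,\Psi_{\mathbf x}(\theta)\big):\ \theta\in\mathbf R^d\big\}$$

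is definable and has dimension $d$. By the second fact, $J_{\mathbf x}$ is null. The relation $\Psi_{\mathbf x}(\theta^*)\in J_{\mathbf x}$ is definable, and hence measurable. Fubini's theorem shows that for almost every $\theta^*$ it holds only for a null set of $\mathbf x$.

Fix such a $\theta^*$, and suppose that $Q\to0$ along a sequence tending to infinity. Along a subsequence, the outputs converge to $f(\theta^*,\cdot)$ on a set $\Omega$ of positive Lebesgue measure. Then $\Psi_{\mathbf x}(\theta^*)\in J_{\mathbf x}$ for all $\mathbf x\in\Omega^d$, a contradiction. So some set $\{Q\le r\}$ with $r>0$ is bounded. It is closed because $Q$ is continuous. ●

**Theorem(6.2)** Let $\theta^*$ and $r$ be as in Lemma(6.1). For almost every sequence of training examples there are numbers $\epsilon_T\to0$ such that the following hold for all sufficiently large $T$.

i) The training error attains its minimum, and every minimizer has $Q\le\epsilon_T$.

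ii) Batch training, that is, the gradient flow $\bar\theta(t)$ of $\hat U_T$, satisfies $Q(\bar\theta(t))\le Q(\theta_0)+\epsilon_T$ for all $t\ge0$.

iii) For every $\eta>0$ and every $\theta_0$, simple backpropagation satisfies, with probability one,

$$Q(\theta_n)>r\quad\text{and}\quad \hat U_T(\theta_n)>\min\hat U_T+r/2\qquad\text{for all sufficiently large }n.$$

The constant $r$ does not depend on $T$, $\eta$ or $\theta_0$.

Proof: Put $U^*=\mathbf E\,U(Y,X,\theta^*)$ and $\epsilon_T=2\sup_\theta|\hat U_T(\theta)-Q(\theta)-U^*|$. By the third fact, $\epsilon_T\to0$ almost surely. Let $K=\{Q\le r\}$. Once $\epsilon_T<r/2$, every $\theta\notin K$ has $\hat U_T(\theta)>\hat U_T(\theta^*)+r/2$. The minimum is therefore attained in the compact set $K$, and i) follows by comparison with $\theta^*$. Part ii) holds because $\hat U_T$ does not increase along its gradient flow.

The inputs are almost surely in general position. Since $F(\theta^*,\cdot)$ is bounded, any given labelling of $T$ inputs has conditional probability at most $\chi^T$ for some $\chi<1$. Only $O(T^{h+1})$ labellings are linearly separable. By the Borel–Cantelli lemma, (H) holds for all large $T$. Theorem(5.2)i) then shows that $\theta_n\notin K$ for all large $n$, which gives iii). ●

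In particular, let both algorithms start at $\theta^*$. Batch training keeps its excess risk below $\epsilon_T$ for all time. Simple backpropagation with a small learning rate follows it on any fixed time interval, as shown in [F,93]. With probability one, it later leaves the set $\{Q\le r\}$ and never returns.
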